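# How Many Layers Do Stacked Evidence Trees Need? Exact Limits of Learning from a Few Descriptors at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

*Stacked evidence trees learn from single descriptors and then pool the evidence of the $d$ descriptors in an image. Their published analysis treats these descriptors as independent given the class. We study two equiprobable classes whose descriptors are i.i.d. only given the specimen. In a Gaussian example with $2t$ attributes, a grid dictionary has error tending to zero with $d$, while every $t$-layer stack of trees that makes only splits of positive population gain has a constant error floor. We then allow arbitrary learners. Each layer sees, to finite accuracy, the joint law of the label, $m$ descriptors and a bounded-length summary of the image. The benchmark is the best degree-$k$ polynomial in the word counts of any dictionary. For $d\ge2k$ we determine exactly the fraction of its explained variance that $t$ layers can guarantee, in the worst case over descriptors of unbounded dimension. For $k=m=1$ the fraction is $\tanh^2(2t\operatorname{artanh}d^{-1/2})$, which is $4d/(d+1)^2$ for one layer. For fixed $k\le m<2k$, a constant fraction takes $\Theta(d^{\,k-m/2})$ layers. One layer suffices if $m\ge2k$, and no number of layers suffices if $m<k$.*

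## 1. Introduction

Many recognition systems break an image into descriptors, copy the image's label onto each, and train on the descriptors one by one. The stacked evidence trees of Martínez-Muñoz et al. [7] are a clear example. A forest records class counts in its leaves, the counts are summed over the image, and a second classifier reads the sum. No visual dictionary is needed, and the model in [7] predicts an error that falls exponentially in the number $d$ of descriptors. For two classes with independent descriptors there is little to improve: Suresh [13] shows that summing exact posteriors needs only a constant factor more observations than the optimal test.

The insects studied in [7], however, vary greatly within each class, and all descriptors of an image share one specimen's age and pose. An attribute that says nothing about the class may be needed to cancel this shared variation. A learner that sees one descriptor at a time has no reason to use it. A second layer of trees, trained with the pooled output of the first, may find it. We ask how many layers are needed, and whether better learners or tuples of descriptors would reduce that number.

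Several researchers have studied related architectures. Xu and Frank [15] boost descriptor-level learners against an image-level loss, and Tu and Bai [14] feed earlier predictions back as context. Kozdoba et al. [6] analyze training with copied labels as a way to classify instances. Murphy et al. [9] study pooling over $k$-tuples. Kearns, Roth and Ryu [5] use a Gaussian chain to prove depth lower bounds for networks of predictors, but their learners are denied most attributes, whereas ours see them all. To our knowledge, no earlier work determines how the required depth grows with the number of descriptors.

In this paper we determine the best worst-case guarantee at every depth, including its constant. For $d=200$, one layer trained on single descriptors can guarantee only 2% of the variance explained by the best linear dictionary classifier. Guaranteeing 90% takes exactly 13 layers.

Our tools have well-known sources. The one-layer constant is Kantorovich's, which Bickel and Levina [1] used to compare naive Bayes with Fisher's rule. Chebyshev polynomials and tridiagonal hard instances come from the theory of iterative methods [3, 10, 11]. Hiding relevant coordinates from a short message follows Shamir [12] and Dagan and Shamir [2]. We also use Hoeffding's decomposition [4] and standard additive secret sharing. The main new step is a linear program that measures how well $m$ descriptors determine the variance of a pooled vote. Its dual solutions give an algorithm, and its primal solutions give examples that no learner in our model can beat.

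The paper is organized as follows. Sec. 2 describes the images and the benchmark, and Sec. 3 the architecture. Sec. 4 presents the example for trees and the main theorem. Sec. 5 proves the theorem, and Sec. 6 concludes.

## 2. Images and Dictionaries

**Images:** A *problem* consists of a uniform label $Y\in\{-1,1\}$, a latent specimen $\Omega$ that includes $Y$, and descriptors $X_1,\dots,X_d$ that are i.i.d. given $\Omega$. Descriptors lie in a standard Borel space. The *score* of a real-valued predictor $F$ is its explained variance,
$$R(F)=1-\mathbb E(Y-F)^2 .$$
We write $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard normal distribution function.

**Dictionaries:** A symmetric, square-integrable function $f$ of $k$ descriptors defines the *order-$k$ vote*
$$\bar f=\binom dk^{-1}\sum_{S\subseteq[d],\ |S|=k}f(X_S).$$
Our benchmark is $R_k=\sup_f R(\bar f)$.

A dictionary is a finite measurable partition of descriptor space into words. The polynomials of degree at most $k$ in its word counts are exactly the votes in which $f$ depends only on the $k$ words. As the dictionary varies, these $f$ are dense among symmetric $L^2$ functions. Hence $R_k$ is also the supremum of the scores of all dictionaries with degree-$k$ classifiers. In particular, $R_1$ corresponds to linear classifiers.

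## 3. Overall Stacking Architecture

A *summary* is any measurable map from whole images to $\{0,1\}^B$. A *$t$-layer scheme* with window $m$, $B$ bits and tolerance $\tau$ starts by choosing a summary $\psi_0$.

**Learning a layer.** In layer $r=1,\dots,t$, the scheme receives a distribution within total variation $\tau$ of the law of
$$(Y,\ X_1,\dots,X_m,\ \psi_{r-1}).$$
It then chooses $\psi_r$, using everything received so far and unlimited computation. Its guarantees must hold for all admissible answers.

**Training the stacked classifier.** The prediction is the best function of $\psi_t$ for the true problem. We grant this step for free.

The tolerance stands for the limited accuracy of training data. A forest that treats labeled descriptors as independent examples has $t=m=1$. Its summary may be the evidence vector of [7], or the full list of leaves reached, which covers the leaf dictionaries of Moosmann et al. [8]. Rounds of image-level boosting, relabeling or auto-context are further layers.

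**Efficiency.** Let $\mathcal E(d,k,m,t)$ be the supremum of the numbers $c$ with the following property. For every $\varepsilon>0$ there are $B$ and $\tau>0$ such that, on every descriptor space, some scheme scores at least $cR_k-\varepsilon$ on every problem.

## 4. Results

For $\kappa>1$ put $\alpha(\kappa)=2\operatorname{artanh}\kappa^{-1/2}$, so that
$$\cosh\alpha=\frac{\kappa+1}{\kappa-1},\qquad \sinh\alpha=\frac{2\sqrt\kappa}{\kappa-1}.$$

### 4.1. Qualitative Results

Arrange $2t$ attributes on the cycle $\mathbb Z_{2t}$, and let $|a|$ be the distance from $a$ to $0$. With $\Pi$ the cyclic shift, define
$$G=\tfrac14(2I+\Pi+\Pi^{\mathsf T}).$$
Then $0\preceq G\preceq I$, the diagonal entries are $1/2$, and the other entries vanish except between neighbors. The first lemma measures the value of the attribute opposite $0$.

**Lemma 1.** Let $H=I+(\kappa-1)G$, and let $H^\circ$ be $H$ without row and column $t$. With $\alpha=\alpha(\kappa)$,
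$$(H^{-1})_{00}=\frac{\coth t\alpha}{\sqrt\kappa},\qquad ((H^\circ)^{-1})_{00}=\frac{\tanh t\alpha}{\sqrt\kappa}.$$

**Proof:** We have $H=\frac{\kappa-1}4(2\cosh\alpha\,I+\Pi+\Pi^{\mathsf T})$. Put $x_a=(-1)^a\cosh((t-|a|)\alpha)$ and $y_a=(-1)^a\sinh((t-|a|)\alpha)$, noting that $y_t=0$. The addition formulas give $Hx=\sqrt\kappa\sinh(t\alpha)e_0$ and $H^\circ y=\sqrt\kappa\cosh(t\alpha)e_0$. Now read off $x_0$ and $y_0$. □

A *positive-gain stack* has $t$ layers, each with any finite number of finite trees grown on the true distribution. A training example is one descriptor, with a target, a weight and optional context attributes. The context is a function of the leaves reached by all the image's descriptors in earlier layers. The target and weight are functions of those leaves and $Y$. A node tests one attribute, and is split only if the weighted target distributions of its children differ. The final classifier is any function of all the leaves reached.

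**Proposition 1.** Let $s>0$, $d\ge2$, and
$$X_j=sYe_0+\omega+\xi_j,\qquad \omega\sim N(0,G),\quad \xi_j\sim N(0,I-G),$$
with $Y,\omega,\xi_1,\dots,\xi_d$ independent. Every $t$-layer positive-gain stack has error at least $\Phi(-s\sqrt{2t})$. Linear classifiers on grid dictionaries have error arbitrarily close to $\Phi(-s\sqrt{d/(2t)})$.

**Proof:** We claim that layer $r$ never tests a descriptor attribute with $|a|\ge r$. Suppose this holds for earlier layers and for the ancestors of a node. For the example built from $X_1$, the target, weight and membership in that node are then functions of

- the label $Y$,
- the attributes $|a|\le r-2$ of all descriptors, and
- the attributes $|a|\le r-1$ of $X_1$.

Given $Y$, one descriptor has covariance $I$ and two have cross-covariance $G$. An attribute of $X_1$ with $|a|\ge r$ is therefore independent of everything listed. Testing it has no gain, which proves the claim.

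So attribute $t$ is never used. For the other attributes, the mean descriptor is sufficient for $Y$. Its law given $Y$ is $N(sYe_0,H^\circ/d)$, with $\kappa=d$. By Lemma 1 the error is at least $\Phi(-s(\sqrt d\tanh t\alpha)^{1/2})$. Moreover, $\tanh t\alpha\le2t\tanh(\alpha/2)=2t/\sqrt d$.

The alternating vector lies in the kernel of $G$. Thus the sums $\sum_a(-1)^aX_{j,a}$ are i.i.d. $N(sY,2t)$ given $Y$, and the sign of their total has the second stated error. Rounding descriptors to finer and larger finite grids approximates this rule by linear functions of word counts. □

For example, take $t=1$, $s=1/4$ and $d=200$. Evidence trees of this kind err on at least 36% of images, however many trees are grown. A dictionary built without labels errs on less than 1%.

### 4.2. Quantitative Results

Let $d\ge2k$ and $k\le m<2k$, and put $q=2k-m$. Two $k$-subsets of a window of size $m$ share at least $q$ elements. Let $J$ be the size of the intersection of two independent uniform $k$-subsets of $[d]$. For $u=(u_0,\dots,u_k)$ define
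$$\zeta_c(u)=\sum_i\binom ci u_i,\qquad w(u)=\mathbb E\,\zeta_J(u)=\sum_i\lambda_iu_i,\qquad \lambda_i=\binom ki^2\Big/\binom di .$$
Call nonzero vectors $u,v\ge0$ *matched* if $\zeta_c(u)=\zeta_c(v)$ for $q\le c\le k$. They will describe two votes whose second moments look the same inside the window. Define
$$\kappa=\sup\{w(u)/w(v):\ u,v\text{ matched}\}.\tag{1}$$

**Lemma 2.** We have $1<\kappa<\infty$. If $m=k$, then $\kappa=\binom dk$. For fixed $k$ and $m$, $\kappa=(1+O(1/d))/\lambda_q$. Also, there are real numbers $\beta_q,\dots,\beta_k$ with
$$w(u)/\kappa\ \le\ \sum_{c=q}^k\beta_c\zeta_c(u)\ \le\ w(u)\qquad\text{for all }u\ge0.\tag{2}$$

**Proof:** Let $p=\Pr(J\ge q)$. Since $\zeta_c(u)$ is nondecreasing in $c$, matched vectors satisfy
$$w(u)\le\mathbb E[\zeta_J(u)\mid J\ge q]=\mathbb E[\zeta_J(v)\mid J\ge q]\le w(v)/p .$$
Hence $\kappa\le1/p$.

Next solve the triangular system $\zeta_c(b)=\mathbf 1[c<q]$ for $0\le c\le k$. The solution does not depend on $d$, and has $b_0=1$, $b_i=0$ for $0<i<q$, and $b_q=-1$. Its positive and negative parts are matched, and $w(b^+)-w(b^-)=1-p>0$. Thus $\kappa>1$ and $\kappa\ge1/w(b^-)$. Since $\lambda_i=\Theta(d^{-i})$, both $p$ and $w(b^-)$ are $\lambda_q(1+O(1/d))$. If $q=k$, both equal $\lambda_k$.

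Finally, (2) says that $\lambda_i/\kappa\le\sum_c\beta_c\binom ci\le\lambda_i$ for each $i$. If this system were infeasible, Farkas' lemma would give $u,v\ge0$ with $\zeta_c(u)=\zeta_c(v)$ for $c\ge q$ and $w(u)>\kappa w(v)$. Then $u\ne0$, and the equation for $c=k$ gives $v\ne0$. This contradicts (1). □

**Theorem 1.** Let $k,t\ge1$, $d\ge2k$ and $1\le m\le d$. For the problems of Sec. 2 and the schemes of Sec. 3,
$$\mathcal E(d,k,m,t)=\begin{cases}0,&m<k,\\ \tanh^2\!\big(2t\operatorname{artanh}\kappa^{-1/2}\big),&k\le m<2k,\\ 1,&m\ge2k.\end{cases}$$

In the middle case, any fixed efficiency in $(0,1)$ takes $\Theta(\sqrt\kappa)=\Theta(d^{\,k-m/2})$ layers. Table 1 lists the first cases.

*Table 1. Layers needed for a fixed efficiency.*

| Degree $k$ | Window $m$ | $\kappa$ | Layers |
|---|---|---|---|
| 1 | 1 | $d$ | $\Theta(d^{1/2})$ |
| 2 | 2 | $d(d-1)/2$ | $\Theta(d)$ |
| 2 | 3 | $\sim d/4$ | $\Theta(d^{1/2})$ |
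| 3 | 3 | $\binom d3$ | $\Theta(d^{3/2})$ |
| 3 | 4 | $\sim d^2/18$ | $\Theta(d)$ |
| 3 | 5 | $\sim d/9$ | $\Theta(d^{1/2})$ |

## 5. Mathematical Analysis

### 5.1. An Optimal Stack

**Proposition 2.** The efficiency is at least the value in Theorem 1.

**Proof:** The case $m<k$ is trivial. Let $k\le m<2k$, and suppose first that the answers and the arithmetic are exact.

Work in the Hilbert space of symmetric $L^2$ functions of $X_{[k]}$. Define
$$\theta=\mathbb E[Y\mid X_{[k]}],\qquad Wf=\mathbb E[\bar f\mid X_{[k]}].$$
Let $Z_cf$ be the average of $\mathbb E[f(X_S)\mid X_{[k]}]$ over the $k$-sets $S\subseteq[2k-c]$ with $|S\cap[k]|=c$. By exchangeability the $Z_c$ are self-adjoint, and $W=\sum_c\Pr(J=c)Z_c$. All these operators are contractions in $L^1$, $L^2$ and $L^\infty$.

Given $\Omega$, Hoeffding's decomposition [4] writes $f(X_S)=\sum_{T\subseteq S}f_{|T|}(\Omega,X_T)$, where terms with different $T$ are orthogonal. With $u_i=\mathbb Ef_i^2\ge0$, it gives
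$$\langle Z_cf,f\rangle=\zeta_c(u),\qquad \langle Wf,f\rangle=\mathbb E\bar f^{\,2}=w(u).$$
In particular $Z_c\succeq0$. Since $Z_k=I$, we get $\binom dk^{-1}I\preceq W\preceq I$. By (2), the operator $M=\sum_{c\ge q}\beta_cZ_c$ satisfies
$$W/\kappa\preceq M\preceq W.\tag{3}$$
Both $M$ and $\theta$ involve at most $m$ descriptors, so the first layer supplies them. Each further layer supplies one application of $W$: to obtain $Wf$, use $\bar f$ as the summary.

Let $f_*=W^{-1}\theta$ and $\|f\|_W^2=\langle Wf,f\rangle$. Then
$$R(\bar f)=2\langle\theta,f\rangle-\|f\|_W^2=\|f_*\|_W^2-\|f-f_*\|_W^2,$$
so $R_k=\|f_*\|_W^2$. The operator $K=M^{-1}W$ is self-adjoint for the $W$ inner product, and by (3) its spectrum lies in $[1,\kappa]$. Let $T_t$ be the Chebyshev polynomial, let $\alpha=\alpha(\kappa)$, and put
$$\rho(x)=T_t\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\cosh t\alpha .$$
Then $\rho(0)=1$ and $|\rho|\le1/\cosh t\alpha$ on $[1,\kappa]$. Write $\rho(x)=1-xg(x)$ and take
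$$f=g(K)M^{-1}\theta=f_*-\rho(K)f_* .$$
This uses $t-1$ applications of $W$, and
$$R(\bar f)\ge(1-\cosh^{-2}t\alpha)R_k=\tanh^2(t\alpha)R_k.$$
If $m\ge2k$, the first layer supplies every $Z_c$, so we take $M=W$ and $f=M^{-1}\theta$.

It remains to allow finite $B$ and positive $\tau$. Replace $M^{-1}$ by $\sum_{i\le n}(I-M)^i$. The spectral bounds above make this converge uniformly over all problems. For a suitable $n$, the computation is now a fixed finite sequence of linear combinations and conditional expectations, starting from $Y$. All its functions are bounded by a constant $\Gamma$ that depends only on $d,k,m,t,\varepsilon$.

Suppose $|T|\le\Gamma$ and $P'$ is within total variation $\tau$ of $P$. Let $h$ and $h'$ be versions of $\mathbb E[T\mid X_{[k]}]$ under $P$ and $P'$, both bounded by $\Gamma$. With $\chi=\operatorname{sign}(h'-h)$,
$$\mathbb E_P|h'-h|=\mathbb E_P[\chi(h'-T)]-\mathbb E_{P'}[\chi(h'-T)]\le4\Gamma\tau .$$
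Symmetrizing $h'$ does not increase its distance from a symmetric function. Rounding a summary costs at most $\Gamma2^{1-B}$. The exact operators are $L^1$ contractions, so the accumulated $L^1$ error tends to zero uniformly as $\tau\to0$ and $B\to\infty$. By boundedness, so does the $L^2$ error. Taking the rounded vote as $\psi_t$ completes the proof. □

For $k=m=1$ the scheme is simple. Here $M=I/d$, so each new layer learns to predict, from one descriptor, the pooled output of the previous layer. The stacked classifier is a linear combination of the $t$ pooled outputs.

### 5.2. The Hard Problems

Let $k\le m<2k$. Fix matched $u,v$ with positive entries and $\kappa'=w(u)/w(v)>1$. Adding one small constant to all entries preserves matching, so $\kappa'$ can be arbitrarily close to $\kappa$. Fix $s>0$, integers $A\ge4t$ and $N\ge d$, and an injection $\sigma:\mathbb Z_{2t}\to[A]$. The attributes outside its range are *padding*.

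**The specimen.** A specimen has $N$ parts. For each $T\subseteq[N]$ of size $i\le k$, including the empty set, draw an independent centered Gaussian $\xi_T\in\mathbb R^A$. On the cycle its covariance is $u_iG+v_i(I-G)$. Each padding coordinate is independent of the rest, with variance $(u_i+v_i)/2$. For $|S|=k$ put
$$U_S=sYe_{\sigma(0)}+\sum_{T\subseteq S}\xi_T .$$
If $|S\cap S'|=c$, then on the cycle
$$\operatorname{Cov}(U_S,U_{S'}\mid Y)=\zeta_c(u)G+\zeta_c(v)(I-G).\tag{4}$$

**The descriptors.** Independently for each $S$ and attribute $a$, split $\Phi(U_{S,a})$ into $k$ *shares*, uniform in $\mathbb R/\mathbb Z$ subject to having that sum. Give one share to each part in $S$. All $k$ shares determine $U_{S,a}$, and any fewer are independent uniform noise. The descriptor of a part is its index and all its shares. An image consists of $d$ parts drawn independently and uniformly, so this is a problem in the sense of Sec. 2.

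Let $P_\sigma$ be its law conditioned on the parts being distinct. Conditioning changes the law by at most $d^2/N$ in total variation. Relabel the chosen parts $1,\dots,d$.

A *column* consists of all the image's shares for one attribute, and its *head* is the portion in the first $m$ descriptors. Given the indices, $Y$ and the array $(U_S)_{S\subseteq[d]}$, the columns are independent. Column $a$ is generated from $(U_{S,a})_{S\subseteq[d]}$, and the law of its head involves only the entries with $S\subseteq[m]$.

At *stage* $r\in\{0,\dots,t\}$, column $\sigma(a)$ is *visible* if $|a|<r$ and *hidden* otherwise. Let $\sigma_r$ be the restriction of $\sigma$ to $\{|a|<r\}$. Let $V_r$ consist of $Y$, the indices, the visible columns and, if $r<t$, the heads of all columns.

**Lemma 3.** For $r<t$, the law of $V_r$ under $P_\sigma$ depends only on $\sigma_{r+1}$.

**Proof:** Fix $Y$, and consider the entries $U_{S,\sigma(a)}$ with $S\subseteq[m]$ and $|a|>r$. They have mean zero. Within one attribute they have the covariances of padding, since $G_{aa}=1/2$.

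Any two $k$-subsets of $[m]$ share at least $q$ elements, so matching makes (4) diagonal for them. Our entries are thus uncorrelated with the entries of other attributes inside the window. They are also uncorrelated with all entries of visible attributes, because none of these is a neighbor of $a$. Everything is jointly Gaussian, so within $V_r$ these attributes are distributed as independent padding. □

Let $P^r$ be $P_\sigma$ with the hidden columns replaced by independent padding columns. It depends only on $\sigma_r$. Define a simulated law $Q^r_\sigma$ by drawing $V_r$ from $P_\sigma$, and then the rest of the image from $P^r$ given $V_r$. By Lemma 3, $Q_\sigma^r$ depends only on $\sigma_{r+1}$ when $r<t$. We now show that a short summary cannot detect the simulation.

**Lemma 4.** There are $C,\nu>0$, independent of $A$, $B$ and $N$, with the following property. Fix $r$, $\sigma_r$ and a $B$-bit summary $\psi$, and extend $\sigma_r$ to $\sigma$ uniformly at random. The expected total variation between the laws of $(V_r,\psi)$ under $P_\sigma$ and $Q_\sigma^r$ is at most $C(B/A)^\nu$.

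**Proof:** Work under $P^r$. Given $V_r$, the $A'\ge A/2$ columns that are not visible are independent. List them in random order as $D_1,\dots,D_{A'}$, with the hidden ones first. By independence,
$$I(\psi;D_i\mid V_r,D_{<i})=I(\psi,D_{<i};D_i\mid V_r).$$
Averaged over the order, the right side is nondecreasing in $i$. The left sides sum to at most $B$ nats. At most $2t$ columns are hidden, so on average they have conditional mutual information at most $4tB/A$ with $\psi$.

Let $\Delta$ be the total variation between the law of $\psi$ given $V_r$ and its law given both $V_r$ and the hidden columns. Pinsker's inequality gives
$$\mathbb E_\sigma\mathbb E_{P^r}\Delta^2\le2tB/A.$$

The density $L=dP_\sigma/dP^r$ depends only on $Y$ and the cycle entries of $(U_S)_{S\subseteq[d]}$. Given $Y$, it is a ratio of two Gaussian densities. Both are nondegenerate, because each $U_S$ has its own term $\xi_S$ and $u_k,v_k>0$. Hence $\|L\|_{1/(1-\nu)}<\infty$ for some $\nu\in(0,1/2]$. Neither $\nu$ nor this norm depends on $A,B,N$ or $\sigma$.

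Since $L$ is a function of $V_r$ and the hidden columns, the law of $\psi$ given these is the same under $P_\sigma$ and $P^r$. By convexity, Hölder's inequality and $\Delta\le1$, the distance in the lemma is at most
$$\mathbb E_{P^r}[L\Delta]\le\|L\|_{1/(1-\nu)}\big(\mathbb E_{P^r}\Delta^2\big)^\nu .$$
Averaging over $\sigma$ with Jensen's inequality completes the proof. □

### 5.3. The Lower Bound

**Proposition 3.** Let $d\ge2k$ and $m<2k$, and fix $t$, $B$ and $z,\varepsilon,\tau>0$. Put $z_t=z\tanh(t\alpha(\kappa))$ if $m\ge k$, and $z_t=0$ otherwise. There is a descriptor space on which, for every $t$-layer scheme, some problem and some admissible answers have the following properties.

(a) An order-$k$ vote has score at least $z^2/(1+z^2)-\varepsilon$, and its sign has error at most $\Phi(-z)+\varepsilon$.

(b) The scheme has score at most $z_t^2(1+z_t^2)+\varepsilon$, and every classifier based on $\psi_t$ has error at least $\Phi(-z_t)-\varepsilon$.

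**Proof:** First let $m\ge k$. Let $\bar U$ be the average of $U_S$ over the $k$-subsets of $[d]$, restricted to the cycle. By (4), its law given $Y$ is
$$N(sYe_0,\ w(v)H),\qquad H=I+(\kappa'-1)G.$$
Choose $s$ so that $s^2(H^{-1})_{00}/w(v)=z^2$. The best linear function of $\bar U$ has error $\Phi(-z)$ and score $z^2/(1+z^2)$ under $P_\sigma$.

This function is an order-$k$ vote, once we let $f$ vanish on tuples with a repeated part. Given the indices, its second moment is bounded independently of $A$ and $N$. Removing the conditioning on distinct parts therefore costs $O(d^2/N)$, which proves (a).

For (b), answer layer $r+1$ with the law of $(Y,X_1,\dots,X_m,\psi_r)$ under $Q_\sigma^r$. By induction, $\psi_r$ depends only on $\sigma_r$. Lemma 4 therefore applies at each stage $0,\dots,t$, and for some $\sigma$ the $t+1$ distances sum to at most $(t+1)C(B/A)^\nu$. Choose $A$ and $N$ so that
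$$(t+1)C(B/A)^\nu+d^2/N\le\min(\tau,\varepsilon/8).$$
For $r<t$, the tuple $(Y,X_1,\dots,X_m)$ is a function of $V_r$, so all the answers are admissible. The true law of $(Y,\psi_t)$ is also within $\varepsilon/8$ of its law under $Q_\sigma^t$.

Under $Q_\sigma^t$, the summary is a randomized function of the entries $U_{S,\sigma(a)}$ with $|a|<t$. Their average over $S$ is sufficient for $Y$. Indeed, given $Y$, the Gaussian differences $U_S-\bar U$ are centered and uncorrelated with $\bar U$, and their law does not depend on $Y$. By Lemma 1, observing this average is equivalent to observing
$$\Lambda\sim N(Yz',1),\qquad z'=z\tanh(t\alpha(\kappa')).$$
The best error is $\Phi(-z')$, and the best score is $\mathbb E\tanh^2(z'\Lambda)\le z'^2(1+z'^2)$.

We may assume predictions lie in $[-1,1]$. Returning to the true law then changes the score by at most $\varepsilon/2$ and the error by at most $\varepsilon/8$. Taking $\kappa'$ close enough to $\kappa$ at the outset proves (b).

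If $m<k$, use any positive $u,v$ with $w(u)>w(v)$. Neither (a) nor Lemma 4 used matching. All heads are now uniform noise, so $Q_\sigma^0$ does not depend on $\sigma$ and makes the image independent of $Y$. Use this law for every answer and for the final summary. The same argument gives (b) with $z_t=0$. □

**Proof of Theorem 1:** Proposition 2 gives one inequality. Problems with $R_k=1$ show that $\mathcal E\le1$. For $m<2k$, suppose $c$ exceeds the claimed value, which equals $z_t^2/z^2$. For small $z$,
$$\frac{cz^2}{1+z^2}>z_t^2(1+z_t^2).$$
For small enough $\varepsilon$, Proposition 3 then rules out a guarantee of $cR_k-\varepsilon$, whatever $B$ and $\tau$ are. □

The lower bound also holds in expectation if each layer receives $n$ fresh independent examples of $(Y,X_1,\dots,X_m,\psi_{r-1})$ in place of a distribution. In a run fed with simulated examples, $\psi_r$ is independent of a uniform $\sigma$ given $\sigma_r$. By Lemma 4, this run can be coupled with the real one so that they differ with probability at most $tn\,(C(B/A)^\nu+d^2/N)$. With the other parameters fixed, $A$ and $N$ polynomial in $n$ and $B$ suffice.

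## 6. Conclusion

We have determined the worst-case cost of learning from a few descriptors at a time when those descriptors share a specimen. With single descriptors, $\Theta(\sqrt d)$ layers are necessary and sufficient to retain a constant fraction of the best linear dictionary score. Retraining on the pooled evidence attains the optimal fraction at every depth. Showing the learner two descriptors of the same image removes the loss in one layer, and for degree-$k$ classifiers the corresponding window is exactly $2k$.

These are worst-case statements, and they do not conflict with the accuracy reported for stoneflies in [7]. The small example assumes splits of positive population gain. The bound for arbitrary learners uses descriptors whose dimension grows with the summary length and the training accuracy. It does not apply to learners that compare more than $m$ raw descriptors from one training image.
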